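# A constructive variant of S4 with no finite axiomatization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balbiani, Diéguez and Fernández-Duque left open how to axiomatize the constructive $\sf S4$ logic of downward confluent frames. We give an explicit infinite axiomatization. We then prove that, with the usual rules of modus ponens, necessitation and substitution, every axiomatization contains formulas with arbitrarily many variables. This remains true if the frames are also required to be backward confluent, infallible or locally linear. For frames whose infallible part has height at most $h$, the logic is finitely axiomatizable if and only if $h\le 1$, and the number of variables needed on top of $\sf CS4$ and the height axiom lies between $h-2$ and $2h+4$.

## I. Introduction

Constructive versions of $\sf S4$ are interpreted on frames with two preorders, $\preccurlyeq$ for implication and $\sqsubseteq$ for the modalities. The resulting logic depends on the confluence conditions that link them. Backward confluence gives $\sf CS4$ [1], whose diamond is that of Wijesekera [13]. On infallible frames, backward and forward confluence give $\sf IS4$ [9], [12]. A third condition, downward confluence, goes back to Božić and Došen [7] and allows $\Box$ to be evaluated by its classical clause.

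Balbiani, Diéguez and Fernández-Duque [2] proved completeness and the finite model property for three finite calculi: $\sf CS4$, the logic $\sf GS4$ of locally linear $\sf IS4$ frames, and the logic $\sf S4I$ of infallible, forward and downward confluent frames. They observed that the three confluence conditions and local linearity define sixteen classes, and singled out the downward confluent frames as a class for which no axiomatization was apparent.

Later work has found finite calculi for several neighbouring classes. The extended version [3] of [2] treats downward confluent $\sf GS4$ frames. For an arbitrary modal relation, Balbiani, Gao, Gencer and Olivetti axiomatize forward confluence, both alone [4] and together with downward confluence [5]. Balbiani and Gencer [6] study downward confluence in a richer language, with co-implication and four modalities, where it is definable. To our knowledge, the question in [2] has remained open.

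In this paper we answer it, and show that the finite axiomatizations of [2] have no counterpart for this class. The logic of downward confluent frames, which we call $\sf DS4$, is obtained from $\sf CS4$ by adding an infinite sequence of axioms (Theorem IV.6). No bound on the number of variables suffices to axiomatize it, even if the frames are also backward confluent, infallible and locally linear (Theorem VI.5). Thus four of the sixteen classes have no finite axiomatization. We also determine what happens on the shallow frames that are central to [2]. At height at most $h$, finitely many axioms suffice exactly when $h\le1$, and the number of variables required grows linearly with $h$ (Theorem VII.4). Throughout, the rules are modus ponens, necessitation and substitution.

The proofs rest on the relation "$y$ is a $\preccurlyeq$-minimal modal successor of $x$". Downward confluence forces the worlds that witness the failure of a diamond to be closed under this relation. The relation is not transitive, so paths of each length need their own axiom. To bound the number of variables from below, we thread one such path through every pair of siblings in a binary tree. A valuation of few variables must treat two siblings alike, and identifying them breaks the path.

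Several ingredients are borrowed. Our canonical worlds carry a second component, as in [1], [2]. Our first axiom is a mirror image of the weak constant domain axiom of [4]. The strategy of finding frames whose defect is invisible to few variables is familiar from the proof that Medvedev's logic is not finitely axiomatizable [11].

*Layout.* Section II fixes the calculi and the semantics. Sections III and IV prove soundness and completeness. Section V shows that the new axioms form a strict hierarchy, and Section VI proves the lower bound on variables. Section VII treats shallow frames.

## II. Syntax and Semantics

The language $\mathcal L$ is built from countably many variables and $\bot$ using $\wedge,\vee,\to,\Diamond,\Box$. We write $\neg\varphi$ for $\varphi\to\bot$.

### A. Deductive calculi

**Definition II.1.** A *logic* is a set of formulas that contains the intuitionistic tautologies and the axioms

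- $\mathbf K_\Box$: $\Box(p\to q)\to(\Box p\to\Box q)$, and $\mathbf K_\Diamond$: $\Box(p\to q)\to(\Diamond p\to\Diamond q)$;
- $\mathbf T_\Box$: $\Box p\to p$, and $\mathbf T_\Diamond$: $p\to\Diamond p$;
- $\mathbf 4_\Box$: $\Box p\to\Box\Box p$, and $\mathbf 4_\Diamond$: $\Diamond\Diamond p\to\Diamond p$,

and is closed under modus ponens, necessitation and substitution. The least logic is $\sf CS4$, and $\Lambda+A$ is the least logic containing $\Lambda\cup A$.

A logic $\Lambda'$ is *finitely axiomatizable over* $\Lambda$ if $\Lambda'=\Lambda+A$ for some finite $A$. It is *$k$-variable axiomatizable over* $\Lambda$ if $\Lambda'=\Lambda+A$ for some possibly infinite $A$, each member of which has at most $k$ variables. When $\Lambda$ is not mentioned, it is $\sf CS4$.

We use the axioms $\mathbf N:=\neg\Diamond\bot$ and $\mathbf{GD}:=(p\to q)\vee(q\to p)$, and the usual height axioms
$$\mathbf H_0:=p_0\vee\neg p_0,\qquad \mathbf H_{h+1}:=p_{h+1}\vee(p_{h+1}\to\mathbf H_h),\qquad \mathbf H_\infty:=\neg\bot .$$

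For the new axioms, put $[\,]\chi:=\chi$ and
$$[\varphi_1,\dots,\varphi_n]\chi:=\Box\big(\varphi_1\vee[\varphi_2,\dots,\varphi_n]\chi\big).$$

**Definition II.2.** For $n\ge1$, let
$$\mathbf{DC}_n:=\ [q_1,\dots,q_n]\Diamond p\to\Big(\big([q_1,\dots,q_n]\bot\to\Diamond p\big)\to\Diamond p\Big).$$
We set $\mathbf{DC}:=\{\mathbf{DC}_n:n\ge1\}$ and ${\sf DS4}:={\sf CS4}+\mathbf{DC}$.

Substituting $\bot$ for $q_1$ shows that $\mathbf{DC}_n\in{\sf CS4}+\mathbf{DC}_{n+1}$.

To see where these axioms come from, recall that $\sf S4I$ has the axiom $\Box(q\vee p)\to\Box q\vee\Diamond p$. Applying it $n$ times gives $[q_1,\dots,q_n]\Diamond p\to[q_1,\dots,q_n]\bot\vee\Diamond p$. In $\mathbf{DC}_n$ the final disjunction $\alpha\vee\beta$ is weakened to $(\alpha\to\beta)\to\beta$. We will see that the weakened form cannot be iterated.

### B. Semantics

We use the semantics of [2].

**Definition II.3.** A *frame* is a tuple $(W,W^\bot,\preccurlyeq,\sqsubseteq)$, where $\preccurlyeq$ and $\sqsubseteq$ are preorders on $W$ and the set $W^\bot\subseteq W$ of *fallible* worlds is upward closed under both. A *model* adds a valuation $V$, which assigns to each variable a $\preccurlyeq$-upward closed set containing $W^\bot$.

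A variable $p$ holds on $V(p)$, the constant $\bot$ holds on $W^\bot$, and $\wedge,\vee$ are evaluated pointwise. Further,

- $w\models\varphi\to\psi$ if every $v\succcurlyeq w$ that satisfies $\varphi$ satisfies $\psi$;
- $w\models\Box\varphi$ if $v\models\varphi$ whenever $w\preccurlyeq u\sqsubseteq v$;
- $w\models\Diamond\varphi$ if every $u\succcurlyeq w$ has some $v\sqsupseteq u$ with $v\models\varphi$.

Truth is monotone along $\preccurlyeq$, and fallible worlds satisfy every formula. A formula is *valid* on a frame if it holds at all worlds under all valuations. The *logic of* a class is the set of formulas valid on all its members.

We write $R;S$ for the composition "first $R$, then $S$", and $R(x)$ for $\{y:xRy\}$. The notation $w\prec v$ means that $w\preccurlyeq v$ and $v\not\preccurlyeq w$.

**Definition II.4.** A frame is

- *downward confluent* if ${\preccurlyeq};{\sqsubseteq}\ \subseteq\ {\sqsubseteq};{\preccurlyeq}$;
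- *backward confluent* if ${\sqsubseteq};{\preccurlyeq}\ \subseteq\ {\preccurlyeq};{\sqsubseteq}$;
- *forward confluent* if ${\succcurlyeq};{\sqsubseteq}\ \subseteq\ {\sqsubseteq};{\succcurlyeq}$;
- *infallible* if $W^\bot=\varnothing$;
- *locally linear* if any two $\preccurlyeq$-successors of a world are $\preccurlyeq$-comparable.

Its *height* is the supremum of those $n$ for which there is a chain $w_0\prec\dots\prec w_n$ in $W\setminus W^\bot$.

On infallible frames this is the height used in [2]. We disregard fallible worlds because the height axioms do not constrain them.

In a downward confluent model, monotonicity gives [2, Lemma II.6]
$$w\models\Box\varphi\iff v\models\varphi\text{ for all }v\sqsupseteq w.\tag{1}$$

## III. Soundness

The formulas valid on a backward or downward confluent frame form a logic, and $\mathbf{GD}$ is valid on locally linear frames [2, Section III]. Clearly $\mathbf N$ is valid on infallible frames. By induction on $h$, a world falsifying $\mathbf H_h$ begins a strict chain of $h+2$ infallible worlds, so $\mathbf H_h$ is valid on frames of height at most $h$.

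**Proposition III.1.** *Each $\mathbf{DC}_n$ is valid on every downward confluent frame.*

*Proof.* Suppose that $w$ satisfies $[q_1,\dots,q_n]\Diamond p$ and $[q_1,\dots,q_n]\bot\to\Diamond p$, but not $\Diamond p$. Choose $u\succcurlyeq w$ such that $p$ fails throughout $U:=\{v:u\sqsubseteq v\}$. Since $U$ is closed under $\sqsubseteq$, the formula $\Diamond p$ also fails throughout $U$.

By (1) and downward induction on $i$, each world of $U$ that satisfies $[q_{i+1},\dots,q_n]\Diamond p$ also satisfies $[q_{i+1},\dots,q_n]\bot$. Hence $u\models[q_1,\dots,q_n]\bot$. It follows that $u\models\Diamond p$, a contradiction. ∎

## IV. Completeness of DS4

Fix any logic $\Lambda$. A *theory* is a set of formulas that contains $\Lambda$ and is closed under modus ponens. It is *prime* if it contains a disjunct of each of its disjunctions, and *proper* if it omits $\bot$.

We use the standard extension lemma. Let $\Xi$ be nonempty and closed under disjunction up to provable equivalence. Then every theory disjoint from $\Xi$ extends to a maximal such theory, and every maximal such theory is prime and proper.

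A theory $\Gamma$ is *$\psi$-maximal* if it is maximal among the theories omitting $\Diamond\psi$. In that case $\chi\notin\Gamma$ implies $\chi\to\Diamond\psi\in\Gamma$.

For prime $\Gamma$, the set $\Gamma^\Box:=\{\varphi:\Box\varphi\in\Gamma\}$ is a theory. For prime $\Gamma,\Delta$, write $\Gamma R\Delta$ if $\Gamma^\Box\subseteq\Delta$. By $\mathbf T_\Box$ and $\mathbf 4_\Box$, the relation $R$ is a preorder containing inclusion, and $\Gamma R\Delta$ implies $\Gamma^\Box\subseteq\Delta^\Box$. The extension lemma gives
$$\begin{aligned}\alpha\to\beta\notin\Gamma&\iff\text{some prime }\Delta\supseteq\Gamma\text{ contains }\alpha\text{ and omits }\beta,\\ \Box\alpha\notin\Gamma&\iff\text{some }\Delta\in R(\Gamma)\text{ omits }\alpha.\end{aligned}\tag{2}$$

The next lemma is also standard; see [8].

**Lemma IV.1.** *If $\mathbf{GD}\in\Lambda$, the prime extensions of a prime theory form a chain. If $h<\infty$ and $\mathbf H_h\in\Lambda$, there is no strict chain of $h+2$ proper prime theories.*

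*Proof.* If $\Delta,\Delta'$ extend $\Gamma$, with $\alpha\in\Delta\setminus\Delta'$ and $\beta\in\Delta'\setminus\Delta$, then $\Gamma$ omits both $\alpha\to\beta$ and $\beta\to\alpha$. This proves the first claim.

For the second, suppose that $\Gamma_{h+1}\subsetneq\dots\subsetneq\Gamma_0$ are proper and prime. Substitute a member of $\Gamma_i\setminus\Gamma_{i+1}$ for $p_i$. By induction on $i$, the resulting instance of $\mathbf H_i$ is not in $\Gamma_{i+1}$. ∎

Write $\Gamma\rhd\Delta$ if $\Delta$ is minimal under inclusion in $R(\Gamma)$. If $\Gamma$ is proper, then so is $\Delta$, because $\Gamma\in R(\Gamma)$. We need two familiar properties of minimal primes.

**Lemma IV.2.**

1. *If $\Gamma R\Theta$, then $\Gamma\rhd\Delta\subseteq\Theta$ for some $\Delta$.*
2. *If $\Gamma$ is proper, $\Gamma\rhd\Delta$ and $\chi\in\Delta$, then $\Box(\varphi\vee\chi)\in\Gamma$ for some $\varphi\notin\Delta$.*

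*Proof.* The intersection of a chain of prime theories is prime, so the first item follows from Zorn's lemma.

If the second fails, $\Gamma^\Box$ is disjoint from $\Xi:=\{\varphi\vee\chi:\varphi\notin\Delta\}$. Since $\Delta$ is prime and proper, the extension lemma applies to $\Xi$. It yields $\Delta'\in R(\Gamma)$ disjoint from $\Xi$. Then $\Delta'\subseteq\Delta\setminus\{\chi\}$, contrary to minimality. ∎

**Definition IV.3.** A *leak* of length $n$ in $\Lambda$ consists of a formula $\psi$ and a path $\Gamma_0\rhd\dots\rhd\Gamma_n$ such that $\Gamma_0$ is $\psi$-maximal and $\Diamond\psi\in\Gamma_n$.

Necessarily $n\ge1$, and every $\Gamma_i$ is proper.

**Lemma IV.4.** *Given such a leak, there are formulas $\varphi_i\notin\Gamma_i$, for $1\le i\le n$, with the following property. Whenever $\theta_i\notin\Gamma_i$ and $\varphi_i\to\theta_i\in\Lambda$ for all $i$, the instance of $\mathbf{DC}_n$ with $p:=\psi$ and $q_i:=\theta_i$ is not in $\Lambda$. In particular, $\mathbf{DC}_n\notin\Lambda$.*

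*Proof.* Start from $\Diamond\psi\in\Gamma_n$ and apply Lemma IV.2(2) backwards along the path. This gives $\varphi_i\notin\Gamma_i$ with $[\varphi_i,\dots,\varphi_n]\Diamond\psi\in\Gamma_{i-1}$. For $\theta_i$ as stated, it follows that $[\theta_1,\dots,\theta_n]\Diamond\psi\in\Gamma_0$.

On the other hand, $\bot\notin\Gamma_n$. Primeness and downward induction give $[\theta_i,\dots,\theta_n]\bot\notin\Gamma_{i-1}$. By maximality, $[\theta_1,\dots,\theta_n]\bot\to\Diamond\psi\in\Gamma_0$. As $\Diamond\psi\notin\Gamma_0$, the instance of $\mathbf{DC}_n$ is not in $\Gamma_0$. ∎

We now define the canonical model $\mathcal M^\Lambda$. Let $G_\psi$ be the set of prime theories from which no $\rhd$-path, of any length $n\geq0$, reaches a theory containing $\Diamond\psi$. This set is closed under $\rhd$.

The worlds are the pairs $(\Gamma,*)$ with $\Gamma$ prime and the pairs $(\Gamma,\psi)$ with $\Gamma\in G_\psi$. The only fallible world is $(\mathcal L,*)$, which we omit if $\mathbf N\in\Lambda$. Put

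- $(\Gamma,s)\preccurlyeq(\Delta,t)$ if $\Gamma\subseteq\Delta$;
- $(\Gamma,s)\sqsubseteq(\Delta,t)$ if $\Gamma R\Delta$ and $s\in\{*,t\}$;
- $(\Gamma,s)\in V(p)$ if $p\in\Gamma$.

Both relations are preorders, and $(\mathcal L,*)$ has no successor but itself. So $\mathcal M^\Lambda$ is a model.

**Lemma IV.5 (Truth Lemma).** *The model $\mathcal M^\Lambda$ is backward and downward confluent. If $\Lambda$ has no leak, then $(\Gamma,s)\models\varphi$ iff $\varphi\in\Gamma$, and consequently ${\sf DS4}\subseteq\Lambda$.*

*Proof.* If $(\Gamma,s)\sqsubseteq(\Delta,t)\preccurlyeq(\Theta,t')$, then $(\Gamma,s)\preccurlyeq(\Gamma,*)\sqsubseteq(\Theta,t')$. This is backward confluence.

If $(\Gamma,s)\preccurlyeq(\Gamma',s')\sqsubseteq(\Theta,t)$, then $\Gamma R\Theta$. Choose $\Delta$ with $\Gamma\rhd\Delta\subseteq\Theta$. The pair $(\Delta,s)$ is a world, since each $G_\psi$ is closed under $\rhd$. Thus $(\Gamma,s)\sqsubseteq(\Delta,s)\preccurlyeq(\Theta,t)$, which is downward confluence.

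Now assume that there is no leak, so that every $\psi$-maximal theory belongs to $G_\psi$. We argue by induction on formulas. The cases of $\to$ and $\Box$ follow from (2), using worlds with second component $*$ as witnesses. Only $\Diamond$ needs attention.

Suppose that $\Diamond\varphi\notin\Gamma$, and extend $\Gamma$ to a $\varphi$-maximal $\Gamma'$. Then $(\Gamma',\varphi)$ is a world above $(\Gamma,s)$. Each of its $\sqsubseteq$-successors has its first component in $G_\varphi$, and so omits $\Diamond\varphi$ and hence $\varphi$. Therefore $(\Gamma,s)\not\models\Diamond\varphi$.

Suppose that $\Diamond\varphi\in\Gamma$ and $(\Gamma',s')\succcurlyeq(\Gamma,s)$. If $s'$ is a formula $\psi$, then $\Diamond\psi\notin\Gamma'$. By $\mathbf K_\Diamond$ and $\mathbf 4_\Diamond$, we have $\varphi\to\Diamond\psi\notin\Gamma'^\Box$. Hence $\Gamma'^\Box\cup\{\varphi\}$ extends to a $\psi$-maximal $\Delta$, and $(\Delta,\psi)$ is a $\sqsubseteq$-successor of $(\Gamma',s')$ satisfying $\varphi$. If $s'=*$ and $\mathbf N\in\Lambda$, the same argument works with $\psi=\bot$. If $s'=*$ and $\mathbf N\notin\Lambda$, the world $(\mathcal L,*)$ is a witness.

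Finally, each $\mathbf{DC}_n$ holds throughout $\mathcal M^\Lambda$ by Proposition III.1. It therefore belongs to every prime theory, and so to $\Lambda$. ∎

**Theorem IV.6.** *$\sf DS4$ is the logic of the downward confluent frames. Adding any selection of $\mathbf N$, $\mathbf{GD}$ and $\mathbf H_h$ gives the logic of the downward confluent frames that are, correspondingly, infallible, locally linear and of height at most $h$. In each case, also requiring backward confluence leaves the logic unchanged.*

*Proof.* Soundness was shown in Section III. Let $\Lambda$ be one of these logics. By Lemma IV.4 it has no leak, so $\mathcal M^\Lambda$ falsifies every formula outside $\Lambda$. Its frame has the required properties by construction and Lemmas IV.1 and IV.5. ∎

## V. Strictness of the Hierarchy

Both of our lower bounds use frames of the following shape.

**Definition V.1.** A *test frame* is given by a finite set $W$, preorders ${\preccurlyeq}\subseteq R$ on $W$, and five distinct worlds $u,u',s_0,b_0,e$, subject to these conditions.

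1. We have $u\preccurlyeq u'\preccurlyeq u$ and $s_0\prec b_0$, and every world other than these four is $\preccurlyeq e$.
2. There are no $\preccurlyeq$-links between the sets $\{u,u'\}$, $\{s_0,b_0\}$ and the rest of $W$.
3. We have $R(e)=\{e\}$, $R(b_0)=\{b_0\}$, $R(s_0)=\{s_0,b_0\}$ and $R(u)=R(u')=W$.

There are no fallible worlds, and the modal relation is defined by
$${\sqsubseteq}(u)=\{u,e,s_0\},\qquad {\sqsubseteq}(s_0)=\{s_0\},\qquad {\sqsubseteq}(x)=R(x)\ \text{ otherwise}.$$

The relation $\sqsubseteq$ is a preorder contained in $R$. Since $u\preccurlyeq u'$ and $s_0\preccurlyeq b_0$, we have ${\preccurlyeq};{\sqsubseteq}=R$. Thus test frames are backward confluent and validate ${\sf CS4}+\mathbf N$.

Put $D(x)=\{e\}$ for $x\preccurlyeq e$, $D(x)=\{x\}$ for $x\in\{s_0,b_0\}$, and $D(u)=D(u')=\{u,e,s_0\}$. Under any valuation,
$$\begin{aligned}x\models\Box\varphi&\iff\varphi\text{ holds throughout }R(x),\\ x\models\Diamond\varphi&\iff\varphi\text{ holds somewhere in }D(x).\end{aligned}\tag{3}$$
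For $x\preccurlyeq e$, the second line holds because every world above $x$ has $e$ as a $\sqsubseteq$-successor, while $e$ has no other. The remaining cases are immediate.

In a test frame, write $x\rhd y$ if $y\in R(x)$ and no member of $R(x)$ is $\prec y$.

**Lemma V.2.** *A test frame refutes $\mathbf{DC}_m$ iff it has a path $u=x_0\rhd x_1\rhd\dots\rhd x_m=b_0$.*

*Proof.* Put $\alpha_i:=[q_{i+1},\dots,q_m]\Diamond p$ and $\beta_i:=[q_{i+1},\dots,q_m]\bot$.

Given a path, set $V(p)=\{b_0\}$ and $V(q_i)=\{y:y\not\preccurlyeq x_i\}$. We show by downward induction that $x_i$ satisfies $\alpha_i$ but not $\beta_i$. This is clear for $i=m$. Assume it for some $i\geq 1$. If $y\in R(x_{i-1})$ falsifies $q_i$, then $y\preccurlyeq x_i$. By minimality $x_i\preccurlyeq y$, so $y\models\alpha_i$. Hence $x_{i-1}\models\alpha_{i-1}$. Moreover, $x_i$ falsifies $q_i\vee\beta_i$, so $x_{i-1}\not\models\beta_{i-1}$.

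The worlds $u,u'$ satisfy the same formulas, so $u\models\beta_0\to\Diamond p$. Since $u\models\alpha_0$ and $u\not\models\Diamond p$, the axiom fails at $u$.

Conversely, suppose that $x_0$ satisfies $\alpha_0$ and $\beta_0\to\Diamond p$ but not $\Diamond p$. By moving up along $\preccurlyeq$ without changing $D(x_0)$, we may assume that $x_0\in\{e,s_0,b_0,u\}$. Note that $x_0\not\models\beta_0$.

If $x_{i-1}$ satisfies $\alpha_{i-1}$ but not $\beta_{i-1}$, some $x_i\in R(x_{i-1})$ falsifies $q_i\vee\beta_i$. Falsity is inherited downwards and $W$ is finite, so we can choose $x_i$ with $x_{i-1}\rhd x_i$. Then $x_i$ satisfies $\alpha_i$ but not $\beta_i$. We obtain a path with $x_m\models\Diamond p$.

Each of $e,s_0,b_0$ is its own only $\rhd$-successor, so $x_0=u$. Thus $p$ fails at $u,e,s_0$, and (3) forces $x_m=b_0$. ∎

**Definition V.3.** For $n\ge1$, the *ladder* $\mathcal F_n$ is the test frame with worlds $u,u',e,b_0,\dots,b_n,s_0,\dots,s_{n-1}$. Its order is generated by $u\preccurlyeq u'\preccurlyeq u$, by $s_i\prec b_i$ for $0\le i<n$, and by $b_i\prec e$ for $1\le i\le n$. For $i\ge1$,
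$$\begin{aligned}R(b_i)&=\{e\}\cup\{b_j:j\le i\}\cup\{s_j:j\le i-2\},\\ R(s_i)&=\{e\}\cup\{b_j:j\le i\}\cup\{s_j:j\le i\}.\end{aligned}$$

Each of these sets is closed under $R$, so $R$ is a preorder, and it contains the pairs generating $\preccurlyeq$. The ladder is locally linear and has height at most $2$.

**Theorem V.4.** *For every $n\ge1$, $\ \mathbf{DC}_{n+1}\notin{\sf CS4}+\mathbf N+\mathbf{GD}+\mathbf H_2+\mathbf{DC}_n$.*

*Proof.* In $\mathcal F_n$, the set of the worlds $s_j$ is closed under $\rhd$. Outside this set, the $\rhd$-successors of $u$ and $u'$ are $u,u',b_n$, and those of $b_i$, for $i\ge1$, are $b_i$ and $b_{i-1}$. A shortest path from $u$ to $b_0$ therefore has $n+1$ steps. By Lemma V.2, $\mathcal F_n$ validates $\mathbf{DC}_n$ and refutes $\mathbf{DC}_{n+1}$. ∎

## VI. The Lower Bound on Variables

We now give each rung $b_i$, $i\geq1$, a twin $a_i$, and arrange the pairs of twins as the siblings of a binary tree.

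**Definition VI.1.** Let $k\ge0$ and $n=2^{k+1}-1$. Put
$$K_i=\{e,b_0\}\cup\{a_j,b_j,c_j:1\le j\le i\},\qquad S_i=\{s_j:0\le j\le i\}\cup\{r_j:1\le j\le i\},$$
so that $S_{-1}=\varnothing$. The test frame $\mathcal T_k$ has the set of worlds $W=\{u,u'\}\cup K_n\cup S_{n-1}$.

Write $t_1=e$, and $t_{2i}=a_i$, $t_{2i+1}=b_i$ for $1\le i\le n$. The order is generated by $u\preccurlyeq u'\preccurlyeq u$, by $s_0\prec b_0$, and, for $1\le i\le n$, by
$$r_i\prec c_i\prec a_i\prec t_i,\qquad s_i\prec b_i\prec t_i,$$
where $r_n$ and $s_n$ are left out. For $i\ge1$,
$$\begin{aligned}R(a_i)=R(b_i)&=(K_i\setminus\{c_i\})\cup S_{i-2},\\ R(c_i)&=K_i\cup S_{i-1},\\ R(r_i)=R(s_i)&=K_i\cup S_i.\end{aligned}$$

Again each displayed set is closed under $R$, and $R$ is reflexive and contains the pairs generating $\preccurlyeq$. The worlds $t_j$ form a complete binary tree of depth $k+1$, with its root $e$ at the top. The other worlds below $e$ hang from this tree in chains of at most two worlds. Hence $\mathcal T_k$ is locally linear and has height at most $k+3$.

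**Lemma VI.2.** *The frame $\mathcal T_k$ refutes $\mathbf{DC}_{n+1}$.*

*Proof.* No world is strictly below $b_n$, so $u\rhd b_n$.

Let $2\le i\le n$. A world strictly below $b_{i-1}=t_{2i-1}$ is either $s_{i-1}$ or one of $a_j,b_j,c_j,r_j,s_j$ with $j\ge2i-1>i$. None of these belongs to $R(b_i)$, so $b_i\rhd b_{i-1}$.

Finally, $s_0\notin R(b_1)$, so $b_1\rhd b_0$. Now apply Lemma V.2. ∎

**Lemma VI.3.** *For any valuation on $\mathcal T_k$ and any $k$ variables, there is $i$ with $1\le i\le n$ such that $a_i$ and $b_i$ agree on these variables.*

*Proof.* Call the set of these variables true at a world its *colour*. The colours of $a_i$ and $b_i$ are contained in that of $t_i$. If they differ, one of them is strictly smaller than the colour of $t_i$. Were this so for every $i$, we could descend $k+1$ steps from $e$ and lose a variable at each step, which is impossible. ∎

**Lemma VI.4.** *Let $\varphi$ have at most $k$ variables and be valid on all finite, infallible, locally linear, downward confluent frames of height at most $k+3$. Then $\varphi$ is valid on $\mathcal T_k$.*

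*Proof.* Let $\mathcal M$ be a model on $\mathcal T_k$. We may assume that the variables not occurring in $\varphi$ are false everywhere. By Lemma VI.3, fix $i$ such that $a_i$ and $b_i$ agree on all variables. These two worlds have the same strict $\preccurlyeq$-successors and the same values of $R$ and $D$. By induction, they agree on all formulas.

We define a model $\mathcal M'$ with the same worlds and valuation. Let $\preccurlyeq'$ be the preorder generated by $\preccurlyeq$ and the pairs $(a_i,b_i)$, $(b_i,a_i)$. It is contained in $R$. Put
$$G:=\{u,e,c_i\}\cup S_{n-1}\cup\{a_j,b_j,c_j:i<j\le n\},$$
and let
$${\sqsubseteq'}(x):=\begin{cases}R(x)\cap G&\text{if }x\in G,\\ R(x)&\text{otherwise.}\end{cases}$$
This is a preorder. The model $\mathcal M'$ is finite and infallible. Since we have only merged two siblings into a cluster, it is locally linear and has height at most $k+3$.

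*The model $\mathcal M'$ is downward confluent.* Since ${\preccurlyeq'};{\sqsubseteq'}\subseteq R$, it suffices to prove
$$R={\sqsubseteq'};{\preccurlyeq'}.\tag{4}$$
The inclusion from right to left is clear. For the other, we must show that if $x\in G$ and $y\in R(x)\setminus G$, then some member of $R(x)\cap G$ is $\preccurlyeq' y$.

- If $x=e$, there is no such $y$.
- If $x$ is $r_j$ or $s_j$, then $y\in K_j\setminus\{e\}$. So $y$ lies above a member of $S_j\subseteq R(x)\cap G$.
- For every other $x\in G$, we have $S_{i-1}\cup\{c_i\}\subseteq R(x)\cap G$. The worlds outside $G$ are $u'$, $a_i$, $b_i$ and the members of $K_{i-1}\setminus\{e\}$. The last of these lie above members of $S_{i-1}$. We also have $c_i\preccurlyeq' a_i\preccurlyeq' b_i$. Finally, $y=u'$ occurs only for $x=u$, and $u\preccurlyeq u'$.

*The two models satisfy the same formulas at each world.* We use induction on formulas. The cases of variables, $\bot$, $\wedge$ and $\vee$ are immediate.

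For implication, passing from $\preccurlyeq$ to $\preccurlyeq'$ can only add one of $a_i,b_i$ to a set of successors that already contains the other. This has no effect, since the two agree on all formulas in $\mathcal M$.

For the modalities, we check that (3) also holds in $\mathcal M'$. Its first line follows from (1), (4) and monotonicity. For its second line there are three cases.

- Every world below $e$ still has $e$ as a modal successor, and ${\sqsubseteq'}(e)=\{e\}$.
- We have ${\sqsubseteq'}(s_0)=\{s_0\}$ and ${\sqsubseteq'}(b_0)=\{b_0\}$.
- We have ${\sqsubseteq'}(u)=G$ and ${\sqsubseteq'}(u')=W$, so $\Diamond\psi$ holds at $u$ or $u'$ iff $\psi$ holds somewhere in $G$. The set $G$ contains $u,e,s_0$, and all its other members are below $e$. So this happens iff $\psi$ holds somewhere in $D(u)$.

By hypothesis $\varphi$ holds throughout $\mathcal M'$, and hence throughout $\mathcal M$. ∎

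**Theorem VI.5.** *Let $\Lambda\supseteq{\sf DS4}$ be a logic valid on all finite, infallible, locally linear, downward confluent frames. Then $\Lambda$ is not $k$-variable axiomatizable for any $k$, and so is not finitely axiomatizable.*

*In particular, this holds for the logic of the downward confluent frames, with or without any of backward confluence, infallibility and local linearity.*

*Proof.* Suppose that $\Lambda={\sf CS4}+A$, where each member of $A$ has at most $k$ variables. By Lemma VI.4, $A$ is valid on $\mathcal T_k$. The formulas valid on $\mathcal T_k$ form a logic, so $\Lambda$ is valid on $\mathcal T_k$. This contradicts Lemma VI.2. The last claim follows from Theorem IV.6. ∎

## VII. Shallow Frames

The ladders have height at most two, whereas the height of $\mathcal T_k$ grows linearly with $k$. We now show that height two cannot be lowered in the first construction, and that linear growth cannot be avoided in the second.

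**Proposition VII.1.** ${\sf DS4}\subseteq{\sf CS4}+\mathbf H_1+\mathbf{DC}_2$.

*Proof.* By Lemma IV.5, it suffices to show that the logic on the right has no leak. Suppose that $\Gamma_0\rhd\dots\rhd\Gamma_n$ is a shortest leak, with formula $\psi$. By Lemma IV.4, $n\ge3$.

The theory $\Gamma_{n-1}$ omits $\Diamond\psi$ and is not $\psi$-maximal, for otherwise there would be a shorter leak. So it is strictly contained in a proper prime theory. By Lemma IV.1, it is minimal among all prime theories. Since $\Gamma_0R\Gamma_{n-1}$, we obtain the shorter leak $\Gamma_0\rhd\Gamma_{n-1}\rhd\Gamma_n$. ∎

At greater heights, we will encode the formulas that witness a leak using a bounded number of formulas. Fix a logic $\Lambda$, let $X$ be its set of proper prime theories, and put $\|\varphi\|=\{\Gamma\in X:\varphi\in\Gamma\}$. For $Y\subseteq X$, put
$${\downarrow}Y=\{\Gamma\in X:\Gamma\subseteq\Delta\text{ for some }\Delta\in Y\},\qquad R^{-1}Y=\{\Gamma\in X:R(\Gamma)\cap Y\neq\varnothing\}.$$
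For $\Phi\subseteq\mathcal L$, let $\langle\Phi\rangle$ be the closure of $\Phi\cup\{\bot\}$ under the connectives and modalities. Let $B(\Phi)$ be the Boolean algebra of subsets of $X$ generated by the sets $\|\varphi\|$ with $\varphi\in\langle\Phi\rangle$.

**Lemma VII.2.**

1. *If $Y\in B(\Phi)$, there is $\theta\in\langle\Phi\rangle$ with ${\downarrow}Y=X\setminus\|\theta\|$ and $R^{-1}Y=X\setminus\|\Box\theta\|$.*
2. *If $h<\infty$ and $\mathbf H_h\in\Lambda$, every $Y\in B(\mathcal L)$ belongs to $B(\Phi)$ for some $\Phi$ with at most $h+1$ members.*

*Proof.* For the first item, write $Y$ as a finite union of sets $\|\alpha_j\|\setminus\|\beta_j\|$ with $\alpha_j,\beta_j\in\langle\Phi\rangle$, and take $\theta=\bigwedge_j(\alpha_j\to\beta_j)$. Both equations follow from (2), since $R^{-1}{\downarrow}Y=R^{-1}Y$.

For the second we use Hausdorff's difference construction. Put $Y_0=Y$ and $Y_{j+1}={\downarrow}Y_j\setminus Y_j$. Each member of $Y_{j+1}$ is strictly contained in a member of $Y_j$, so $Y_{h+1}=\varnothing$ by Lemma IV.1. As $Y_j={\downarrow}Y_j\setminus Y_{j+1}$, the set $Y$ is a Boolean combination of ${\downarrow}Y_0,\dots,{\downarrow}Y_h$. By the first item, each of these is the complement of some $\|\theta\|$. ∎

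**Proposition VII.3.** *Let $h<\infty$. If a logic $\Lambda$ contains $\mathbf H_h$ and every theorem of $\sf DS4$ with at most $2h+4$ variables, then ${\sf DS4}\subseteq\Lambda$.*

*Proof.* Otherwise, by Lemma IV.5, there is a shortest leak $\Gamma_0\rhd\dots\rhd\Gamma_n$, with formula $\psi$. Let $\varphi_1,\dots,\varphi_n$ be given by Lemma IV.4.

For $1\le l\le n-2$, the inclusion $\Gamma_l^\Box\subseteq\Gamma_{l+1}^\Box$ is strict, since otherwise $\Gamma_{l+1}$ could be deleted from the leak. Choose a boxed formula $\delta_l\in\Gamma_{l+1}\setminus\Gamma_l$. Boxed formulas persist along $R$, so $\delta_l\in\Gamma_i$ iff $l<i$.

For $i=n-1,\dots,1$ in turn, let $E_i$ consist of those $\Gamma\in X$ such that

- $\varphi_i\notin\Gamma$;
- for all $1\le l\le n-2$, we have $\delta_l\in\Gamma$ iff $l<i$;
- $\Gamma\in R^{-1}E_{i+1}$, unless $i=n-1$.

Then $\Gamma_i\in E_i\in B(\mathcal L)$. If $i<j$, the formula $\delta_i$ shows that $E_j\cap R^{-1}E_i=\varnothing$. In particular, the sets $E_i$ are pairwise disjoint.

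Let $Y^0$ and $Y^1$ be the unions of the $E_i$ with even and odd index, respectively. By Lemma VII.2(2), there is a set $\Phi$ of at most $2h+4$ formulas such that $\psi,\varphi_n\in\Phi$ and $Y^0,Y^1\in B(\Phi)$.

We claim that every $E_i$ belongs to $B(\Phi)$. Assume this for all indices greater than $i$. Removing those sets from $Y^0$ and $Y^1$ shows that
$$Z=E_i\cup E_{i-2}\cup\cdots\qquad\text{and}\qquad Z'=E_{i-1}\cup E_{i-3}\cup\cdots$$
belong to $B(\Phi)$. Every member of $Z\setminus E_i$ has an $R$-successor in $Z'$, and no member of $E_i$ does. Hence $E_i=Z\setminus R^{-1}Z'\in B(\Phi)$, proving the claim.

For $1\le i<n$, choose $\theta_i\in\langle\Phi\rangle$ with $X\setminus\|\theta_i\|={\downarrow}E_i$. Then $\theta_i\notin\Gamma_i$. Any prime theory omitting $\theta_i$ is contained in a member of $E_i$, and so omits $\varphi_i$. Thus $\varphi_i\to\theta_i\in\Lambda$. Put $\theta_n=\varphi_n$.

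By Lemma IV.4, the instance of $\mathbf{DC}_n$ with $p:=\psi$ and $q_i:=\theta_i$ is not in $\Lambda$. But $\psi,\theta_1,\dots,\theta_n$ are all built from $\Phi$. Replacing the members of $\Phi$ by variables in their constructions gives an instance of $\mathbf{DC}_n$ with at most $2h+4$ variables. This belongs to $\Lambda$, and so do its substitution instances, a contradiction. ∎

**Theorem VII.4.** *Let $h\in\mathbb N\cup\{\infty\}$, and let $\Lambda$ be a logic with*
$${\sf CS4}+\mathbf H_h\ \subseteq\ \Lambda\ \subseteq\ {\sf CS4}+\mathbf N+\mathbf{GD}+\mathbf H_h.$$

1. *$\Lambda+\mathbf{DC}$ is finitely axiomatizable over $\Lambda$ iff $h\le1$.*
2. *$\Lambda+\mathbf{DC}$ is $k$-variable axiomatizable over $\Lambda$ for some $k$ iff $h<\infty$. In that case the least such $k$ satisfies $h-2\le k\le2h+4$.*

*In particular, the logic of the downward confluent frames of height at most $h$ is finitely axiomatizable iff $h\le1$.*

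*Proof.* If $h\le1$, then $\mathbf H_1\in\Lambda$, so $\mathbf{DC}_2$ suffices by Proposition VII.1. Let $h\ge2$. Any finite subset of $\Lambda+\mathbf{DC}$ lies in some $\Lambda+\mathbf{DC}_n$. This logic omits $\mathbf{DC}_{n+1}$ by Theorem V.4, because $\mathbf H_2$ implies $\mathbf H_h$. This proves the first item.

The upper bound in the second item is Proposition VII.3. For the lower bound, suppose that $k+3\le h$, and let $A\subseteq\Lambda+\mathbf{DC}$ consist of formulas with at most $k$ variables. The frame $\mathcal T_k$ validates $\Lambda$. By soundness and Lemma VI.4, it also validates $A$. By Lemma VI.2, $\Lambda+A\ne\Lambda+\mathbf{DC}$.

For the last claim, take $\Lambda={\sf CS4}+\mathbf H_h$ and apply Theorem IV.6. ∎

**Remark VII.5.** By Hosoi's decomposition into slices [10], every consistent superintuitionistic propositional logic $J$ lies between those axiomatized by $\mathbf H_h$ and by $\mathbf H_h$ together with $\mathbf{GD}$, for exactly one $h\le\infty$. So Theorem VII.4 applies to ${\sf CS4}+J$ for every such $J$.

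## VIII. Concluding Remarks

We have axiomatized the downward confluent frames and shown that no axiomatization can use boundedly many variables. The logic $\sf DS4$ lies between the finitely axiomatized logics $\sf CS4$ and $\sf S4I$. Moreover, deleting forward confluence from the definition of $\sf S4I$ frames gives ${\sf DS4}+\mathbf N$, so the finite axiomatizability of $\sf S4I$ depends on that condition.

Two questions remain. The first is the exact number of variables needed at height $h$, where our bounds differ asymptotically by a factor of two. The second concerns the rules, which we have kept fixed: we do not know whether $\sf DS4$ can be generated from finitely many axioms by adding finitely many further admissible rules.
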